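# Universal sampling near the Landau density with quasi-polynomial constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasicrystals of Matei and Meyer sample stably every $L^2$ function whose compact support has measure below their density. Their sampling constant, however, can be exponentially large in the number of components of the support. We show that every uniformly discrete subset of $\mathbb R^d$ of lower density $D$ has an arbitrarily small perturbation with sampling constant at most $\exp(C\log^2(1/\delta))$, simultaneously for all compact supports in a given cube whose $\delta$-neighbourhood has measure at most $\beta<D$. Here $C$ depends on the cube and on $\beta$, but not on the support or on $\delta$. We also prove a finite version: at a fixed undersampling ratio, with high probability, $m$ randomly jittered Fourier samples determine every vector with at most $(1-\varepsilon)m/2$ nonzero entries, with noise amplification $\exp(C\log^2m)$.

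## 1. Introduction

Compressed sensing offers two kinds of guarantees for Fourier data. The first is algebraic. By a theorem of Tao [22], a signal on $\mathbb Z/p\mathbb Z$, $p$ prime, with $s$ nonzero entries is determined by any $2s$ of its Fourier coefficients. This count is optimal but, as Candès, Romberg and Tao point out in [6], it comes with no useful control of errors. The second kind rests on the restricted isometry property [7, 21, 11, 5]. It gives excellent stability, but asks for $s$ samples multiplied by logarithmic factors. It therefore gives no compression when the support fills a fixed proportion of the image. Our aim is to keep the optimal count in this regime, up to a factor $1+\varepsilon$, and to control the errors as well.

We use the language of irregular sampling. Write $\hat F(\xi)=\int F(x)e^{-2\pi ix\cdot\xi}\,dx$, and let $|K|$ be the measure of $K$.

**Definition 1.1.** *Let $K\subset\mathbb R^d$ be compact and $\Lambda\subset\mathbb R^d$ be uniformly discrete. The sampling constant $C(K,\Lambda)$ is the least $C\in[0,\infty]$ such that every $F\in L^2(\mathbb R^d)$ supported by $K$ satisfies*

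$$\|F\|_2\le C\Big(\sum_{\lambda\in\Lambda}|\hat F(\lambda)|^2\Big)^{1/2}.\tag{1.1}$$

Landau [15] proved that $C(K,\Lambda)<\infty$ forces $|K|\le D_-(\Lambda)$, where

$$D_-(\Lambda)=\liminf_{R\to\infty}\ \inf_\xi\ R^{-d}\,\#\big(\Lambda\cap(\xi+[0,R)^d)\big).$$

Olevskii and Ulanovskii [19] discovered *universal* sampling sets, for which $C(K,\Lambda)<\infty$ as soon as $|K|$ is less than the density. Matei and Meyer [16, 17] showed that simple quasicrystals are universal. Their example in [16], for images on the unit square, is

$$\Lambda_\alpha=\{k\in\mathbb Z^2:\ \operatorname{dist}(k_1\sqrt2+k_2\sqrt3,\mathbb Z)\le\alpha\},\qquad 0<\alpha<1/2.\tag{1.2}$$

They deduced a continuous analogue of Tao's theorem. They also proved that $C(K,\Lambda_\alpha)$ cannot be bounded in terms of $|K|$ alone, and they related stability to the measure of the neighbourhoods

$$K_\delta=\{x:\operatorname{dist}(x,K)\le\delta\}.$$

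Their compactness arguments give no rate in $\delta$, and the true rate is poor. We show in Section 6 that $|K_\delta|\le\beta$ is compatible with $C(K,\Lambda_\alpha)\ge\exp(c\delta^{-2})$, however small $\beta$ is. Thus the number of correct digits needed in the data can be proportional to the number of pixels. Our main result is that this loss can be avoided.

**Theorem 1.1.** *Let $\Gamma\subset\mathbb R^d$ be uniformly discrete, with $D=D_-(\Gamma)>0$, and let $\rho>0$. There exists a uniformly discrete set $\Lambda=\{a+\omega_a:a\in\Gamma\}$, with $\omega_a\in[-\rho,\rho]^d$, which has the following property. For all $A\ge1$ and $0<\beta<D$ there is a constant $C$ such that, for every $\delta\in(0,1/2]$:*

*(a) Every compact set $K\subset[-A,A]^d$ with $|K_\delta|\le\beta$ satisfies*

$$C(K,\Lambda)\le\exp\big(C\log^2(1/\delta)\big).\tag{1.3}$$

*(b) If $F,F'\in L^2$ are supported by compact sets $K,K'\subset[-A,A]^d$ with $|K_\delta|\le\beta/2$ and $|K'_\delta|\le\beta/2$, then*

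$$\|F-F'\|_2\le\exp\big(C\log^2(1/\delta)\big)\,\|\hat F-\hat F'\|_{\ell^2(\Lambda)}.$$

By Landau's theorem, no $\beta>D$ is possible in (a). Assertion (b) concerns images whose support is unknown. It requires no positivity, and the errors are measured in $L^2$.

As an example, let $K\subset[-A,A]^d$ be a union of $\ell\ge2$ compact convex sets, such as intervals, discs or pixels, with $|K|\le\beta'<D$. Then $|K_\delta|\le\beta'+O(\ell\delta)$, and (1.3) gives $C(K,\Lambda)\le\ell^{\,C\log\ell}$. For $\Lambda_\alpha$ the corresponding constant can exceed $e^{c\ell}$. Since we may take $\Gamma=\Lambda_\alpha$, an arbitrarily small displacement of the quasicrystal turns the exponential rate into a quasi-polynomial one.

The same proof gives a stable counterpart of Tao's theorem. Fix $A\ge1$ and put $m=N^d$. Let $\omega_j$, $j\in\{0,\dots,N-1\}^d$, be independent and uniformly distributed in $[-1/4,1/4]^d$. For a complex vector $c=(c_k)$ indexed by $\mathbb Z^d\cap[0,AN]^d$, define $m$ samples by

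$$(\Phi c)_j=\sum_kc_k\exp\big(-2\pi i\,k\cdot(j+\omega_j)/N\big).\tag{1.4}$$

**Theorem 1.2.** *Let $0<\varepsilon<1$. There exist $C$ and $N_0$, depending only on $d$, $A$ and $\varepsilon$, such that for $N\ge N_0$ the following holds with probability at least $1-1/N$.*

*(a) Every $c$ with at most $(1-\varepsilon)m$ nonzero entries satisfies $\|c\|_2\le\exp(C\log^2N)\|\Phi c\|_2$.*

*(b) Put $q=1/(C\log^2N)$. Let $c$ have at most $(1-\varepsilon)m/2$ nonzero entries and let $\|\Phi c-y\|_2\le\nu$. Then every solution $c'$ of*

$$\min\Big\{\sum_k|c'_k|^q:\ \|\Phi c'-y\|_2\le\nu\Big\}\tag{1.5}$$

*satisfies $\|c'-c\|_2\le\exp(C\log^2N)\,\nu$. In particular $c'=c$ if $\nu=0$.*

These results have three limitations. The frequencies are obtained by a probabilistic argument and are not confined to a lattice. The constants depend on $A$, so the undersampling ratio is fixed. Finally, (1.5) is not convex, and we do not claim a fast algorithm.

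Let us compare with earlier work. The theory of universal sets has been extended to the critical density by Grepstad and Lev [9], and to completeness on measurable sets in [3]. These results do not give estimates of the type (1.3). Good frame bounds are known when $\Lambda$ may depend on $K$ [18]. In the finite setting, random real frequencies give nonvanishing minors almost surely [20], which is uniqueness without an estimate. Linear sparsity is reached in [8] for random supports, whereas Theorem 1.2 covers all supports at once. For random rows of a discrete Fourier matrix of composite order, a logarithmic oversampling can be unavoidable [2]. Jittered undersampling is already used in seismic imaging [12]. To our knowledge, no subexponential bound was known which holds for all supports at once at densities arbitrarily close to Landau's.

The difficulty is uniformity in the support. At resolution $1/N$ there are about $\exp(cN^d)$ supports. On the other hand, $\hat F$ may be concentrated near very few sampling points, and then little randomness is available against it. We handle this by cutting $\log|\hat F|$ at a well-chosen level. If the region above this level has volume $n$, we show that only $e^{Cn}$ supports need to be considered. A logarithmic form of Landau's trace argument then shows that each of them fails with probability at most $e^{-C'n}$, where $C'$ is as large as we wish.

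Section 2 states the main proposition and chooses the level. The number of supports is reduced in Section 3, and the proposition is proved in Section 4. The two theorems follow in Section 5. Section 6 contains lower bounds.

## 2. Logarithmic estimates

We treat two cases together.

- In the *Euclidean case*, the frequency domain is $G=\mathbb R^d$, the set $\Gamma$ is as in Theorem 1.1, and $Q=[-A,A]^d$.
- In the *periodic case*, $G=(\mathbb R/N\mathbb Z)^d$, $\Gamma=(\mathbb Z/N\mathbb Z)^d$, $D=1$, and $Q=[-A,A]^d\cap N^{-1}\mathbb Z^d$. Each point of $Q$ has mass $N^{-d}$.

In both cases $G$ carries Lebesgue measure, $F\mapsto\hat F$ is an isometry from $L^2(Q)$ into $L^2(G)$, and $|Q|\le v:=(2A+1)^d$. For a Borel set $E\subset Q$, let $PW_E$ be the image of $L^2(E)$. Its elements are entire functions on $\mathbb C^d$ of exponential type at most $\gamma=2\pi A\sqrt d$. We write $P_r=\{z\in\mathbb C^d:\max|z_i|\le r\}$.

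Fix $0<\beta<D$ and $0<\rho\le1$. Let $\omega_a$, $a\in\Gamma$, be independent and uniformly distributed in $[-\rho,\rho]^d$, and put $\Lambda=\{a+\omega_a\}$.

**Definition 2.1.** *A function $f\in PW_Q$ is $N$-localized if $\|f\|_\infty=1$ and, for some $\xi_0\in G$,*

$$|f(\xi)|\le N\exp\big(-(\operatorname{dist}(\xi,\xi_0)/N)^{1/2}\big),\qquad\xi\in G.\tag{2.1}$$

In the periodic case, (2.1) follows from $\|f\|_\infty=1$ when $N$ is large. Both theorems will be derived from the next statement.

**Proposition 2.1.** *There are constants $C_*$ and $N_0$ with the following property. For every integer $N\ge N_0$ there is a countable family $\mathfrak B_N$ of open subsets of $[-\rho,\rho]^\Gamma$, each $\mathcal B\in\mathfrak B_N$ depending only on the coordinates in a finite nonempty set $\Gamma(\mathcal B)$, such that:*

*(a) For every $a\in\Gamma$,*

$$\sum_{\mathcal B\in\mathfrak B_N,\ a\in\Gamma(\mathcal B)}\mathbb P(\mathcal B)\,e^{\#\Gamma(\mathcal B)}\le N^{-d-1}.$$

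*(b) If no event of $\mathfrak B_N$ occurs, then $\sup_\Lambda|f|\ge\exp(-C_*\log^2N)$ for every Borel set $E\subset Q$ with $|E|\le\beta$ and every $N$-localized $f\in PW_E$.*

We partition $G$ into half-open cubes of side $L$, where $\log N\le L\le2\log N$, and call them *tiles*. Fix $D_1\in(\beta,D)$. For large $N$, every tile contains at least $D_1L^d$ points of $\Gamma$. Fix also $D_2$ such that every cube of side $r\ge1$ contains at most $D_2r^d$ points of $\Gamma$. Finally put

$$\Delta=\lceil B\log N\rceil,$$

where $B\ge7d$ is a large constant to be chosen in Section 4. In Sections 2 to 4, the letters $C$ and $c$ denote positive constants depending only on $d$, $A$ and $D_2$. We always assume that $N$ is large in terms of all other parameters, including $B$.

We begin with three estimates of classical type. For $\xi$ in a tile $I$, set $f^\sharp(\xi)=\sup_{I+P_3}|f|$. The first estimate is a logarithmic Plancherel–Pólya inequality.

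**Lemma 2.1.** *Let $f\in PW_Q$, $r=2\sqrt d\,L$ and $R>0$. Then*

$$\int_G\log_+f^\sharp\le(1+r/R)^{2d}\int_G\log_+\big(e^{\gamma(R+r)}|f|\big).$$

*Proof.* For $y\in\mathbb R^d\setminus\{0\}$, Poisson's inequality for bounded functions of exponential type [4, Chapter 6] gives

$$\log|f(\xi+iy)|\le\gamma|y|+\int_{\mathbb R}\log|f(\xi+sy)|\,\frac{ds}{\pi(1+s^2)}.\tag{2.2}$$

Take positive parts, use convexity and integrate in $\xi$. This yields

$$\int_G\log_+|f(\xi+iy)|\,d\xi\le\int_G\log_+\big(e^{\gamma|y|}|f|\big).\tag{2.3}$$

If $\xi\in I$ and $z\in I+P_3$, then $|z-\xi|\le r$. The function $\log_+|f|$ is nonnegative and subharmonic on $\mathbb C^d$. Its value at $z$ is therefore at most $(1+r/R)^{2d}$ times its mean over the ball of $\mathbb C^d$ with centre $\xi$ and radius $R+r$. Integrate in $\xi$ and apply (2.3). ∎

For a bounded function $u\ge0$ with compact support in $G$, put

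$$T_u(\varphi)=\int_G|\varphi|^2e^{-2u}.$$

Determinants of Hermitian forms are computed in $L^2$-orthonormal bases. We shall use the identity

$$\det(T+|\ell|^2)=\det T\cdot\Big(1+\sup_{\varphi\ne0}\frac{|\ell(\varphi)|^2}{T(\varphi)}\Big),\tag{2.4}$$

valid for a positive definite form $T$ and a linear functional $\ell$ on a finite-dimensional space. The next lemma is where the measure of the support enters.

**Lemma 2.2.** *On every finite-dimensional subspace of $PW_E$ we have $\det T_u\ge\exp(-2|E|\int u)$.*

*Proof.* Let $(\varphi_i)$ be an orthonormal basis of the subspace which diagonalizes $T_u$. Jensen's inequality gives $\log T_u(\varphi_i)\ge-2\int u|\varphi_i|^2$. Bessel's inequality gives $\sum_i|\varphi_i(\xi)|^2\le|E|$. Sum over $i$. ∎

The third estimate is a form of the two-constants theorem.

**Lemma 2.3.** *For every $\mu>0$ there is $\kappa=\kappa(d,\mu)\in(0,1]$ with the following property. Let $\psi$ be entire with $|\psi|\le1$ on $P_2$. If $|\psi|\le\epsilon\le1$ on a compact set $Z\subset[-1,1]^d$ of measure at least $\mu$, then $|\psi|\le\epsilon^\kappa$ on $[-1,1]^d$.*

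*Proof.* Let $d=1$, and let $U$ be the Green potential of the measure $\mathbf 1_Z\,dx$ in the disc $P_2$. It is continuous, harmonic off $Z$, zero on the boundary, at most an absolute constant $C$, and at least $c\mu$ on $[-1,1]$. The maximum principle gives $\log|\psi|\le(U/C)\log\epsilon$, which is the claim.

For $d>1$, the points $x'\in[-1,1]^{d-1}$ above which $Z$ has length at least $2^{-d}\mu$ form a compact set of measure at least $\mu/4$. Apply the case $d=1$ above each of these points, and then the case $d-1$ for each fixed last coordinate. ∎

We now replace $\log|f|$ by a combinatorial object.

**Definition 2.2.** *A profile is a nonzero function $w:G\to\{0,1,2,\dots\}$, constant on tiles, such that $\{w>0\}$ has diameter at most $N^2$ and*

$$\int_Gw\le6\Delta n,\qquad\text{where } n=|\{w>0\}|.$$

*We call $n$ the volume of $w$, and we put $u=(w-\Delta)_+$.*

We have $\log N\le n\le N^{3d}$. Suppose that $\{w>0\}$ consists of $k$ tiles, one of which is prescribed. There are at most $N^{3d}$ choices for each tile, and at most $6\Delta k\le N^{4d}$ choices for each value. Since $n=kL^d\ge k\log N$, the number of such profiles is at most

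$$N^{7dk}\le e^{7dn}.\tag{2.5}$$

**Lemma 2.4.** *Assume that $B$ is large in terms of $d$ and $A$, and let $f$ be $N$-localized. There is $t\in[0,(d+1)\Delta\log N]$ such that, with $g=e^tf$, the function $w=\lceil\log_+(e^\Delta g^\sharp)\rceil$ is a profile. Moreover $u=\lceil\log_+g^\sharp\rceil$, and*

$$\int u\ge\Delta n/8,\tag{2.6}$$

$$\int(u-\log_+|g|)\le CB^{-1/2}\Delta n,\tag{2.7}$$

$$\int(u-1-\tau\Delta)_+\le3e^{-\tau}\Delta n\qquad(\tau\ge0),\tag{2.8}$$

$$T_u(g)\le T_w(e^\Delta g)\le30n.\tag{2.9}$$

*Proof.* Let $S(t)=\int\log_+(e^t|f|)$. This function is continuous and vanishes for $t\le0$. Bernstein's inequality gives $S(1)\ge c$, and (2.1) gives $S(t)\le CtN^d(t+\log N)^{2d}$ for $t\ge0$.

Choose $t$ maximizing $e^{-t/\Delta}S(t)$. Then $e^{t/\Delta}\le CtN^d(t+\log N)^{2d}$, so $t\le(d+1)\Delta\log N$. Write $S=S(t)$. By maximality,

$$\int\log_+(e^{\tau\Delta}|g|)\le e^\tau S,\qquad\tau\in\mathbb R.\tag{2.10}$$

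Apply Lemma 2.1 with $R=B^{-1/2}\Delta$, and recall that $L\le2\Delta/B$. We obtain

$$\int\log_+(e^{\tau\Delta}g^\sharp)\le(1+CB^{-1/2})e^\tau S,\qquad\tau\in\mathbb R.\tag{2.11}$$

We may assume that $CB^{-1/2}\le1/20$ here.

Let $n=|\{w>0\}|$. Taking $\tau=2$ in (2.11) gives $\Delta n\le8S$. Taking $\tau=-1$ in (2.10) gives $S\le\Delta|\{|g|>1\}|+S/e$. Hence

$$\Delta n/8\le S\le2\Delta n.\tag{2.12}$$

With $\tau=1$, (2.11) now gives $\int w\le n+2.1e\Delta n\le6\Delta n$. By (2.2), the bound (2.1) extends to $|f(\xi+iy)|$ for $|y|\le3\sqrt d$, up to a constant factor. Thus $\{w>0\}$ has diameter at most $CN(t+\Delta)^2\le N^2$, and $w$ is a profile.

The formula for $u$ holds because $\Delta$ is an integer. Since $u\ge\log_+|g|$, (2.6) follows from (2.12). Estimates (2.7) and (2.8) follow from (2.12) and from (2.11) at $0$ and at $-\tau$ respectively.

The first inequality in (2.9) holds because $u\ge w-\Delta$. For the second, (2.10) and (2.12) give, for $s\ge0$,

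$$|\{|g|>e^{-\Delta-s}\}|\le\Delta^{-1}\int\log_+(e^{2\Delta+s}|g|)\le2e^{2+s}n.$$

Consequently

$$T_w(e^\Delta g)\le\int\min(1,e^{2\Delta}|g|^2)\le\int_0^\infty2e^{-2s}\cdot2e^{2+s}n\,ds\le30n.\qquad∎$$

## 3. Reducing the number of supports

We show that the functions with a given profile are nearly carried by the members of a small family of sets. The size of this family is governed by the volume of the profile. The proof tests a function at random points, an idea reminiscent of the pruning of lists in coding theory [14].

**Proposition 3.1.** *Let $0<\eta<1$. There is a constant $C_1=C_1(d,A,\eta)$, independent of $B$, with the following property. For every profile $w$ of volume $n$ there is a family $\mathcal E(w)$ of at most $e^{C_1n}$ Borel subsets of $Q$, each of measure at most $\beta+3\eta$, such that whenever $H\in L^2(Q)$ vanishes outside a set of measure at most $\beta$ and $T_w(\hat H)\le30n$, some $E\in\mathcal E(w)$ satisfies*

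$$\|H\|_{L^2(Q\setminus E)}\le e^\Delta.\tag{3.1}$$

*Proof.* We first pass to a space of dimension $O(n)$. Write $T(H)=T_w(\hat H)$, and use the same letter for the corresponding operator on $L^2(Q)$. The operator $\mathrm{Id}-T$ is positive, and its trace is $|Q|\int(1-e^{-2w})\le vn$. Let $V$ be the span of the eigenvectors of $T$ with eigenvalue less than $1/2$. Then $\nu=\dim V\le2vn$.

Let $H$ be as in the statement, and write $H=H_1+H_2$ with $H_1\in V$ and $H_2\perp V$. Then $T(H_1)\le30n$ and $\|H_2\|_2^2\le60n$. Put $b=(60n/\eta)^{1/2}$. Wherever $H$ vanishes we have $H_1=-H_2$. By Chebyshev's inequality, $H_1$ belongs to

$$\mathcal H=\big\{h\in V:\ T(h)\le30n,\ \ |\{|h|>b\}|\le\beta+\eta\big\}.$$

If $\nu=0$, take $\mathcal E(w)=\{\emptyset\}$. Otherwise fix an orthonormal basis $e_1,\dots,e_\nu$ of $V$ consisting of Borel functions, so that the elements of $V$ are defined everywhere. The set $Z=\{\sum|e_i|^2>\nu/\eta\}$ has measure at most $\eta$.

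We next construct a random set. Let $J=\lceil14vn\rceil$, and draw $x_1,\dots,x_J$ independently and uniformly from $Q$. For $0\le k\le J$ define

$$T^{(k)}(\phi)=T(\phi)+\sum_{i\le k}|\phi(x_i)|^2,\qquad\phi\in V,$$

$$E_k=\big\{x\in Q:\ |\phi(x)|^2>e^\Delta\,T^{(k)}(\phi)\text{ for some }\phi\in V\big\}.$$

Stop at the first $k<J$ for which $|E_k|\le\beta+3\eta$, and put $E=E_k$. If there is no such $k$, put $E=\emptyset$. We claim that, for each fixed $h\in\mathcal H$,

$$\mathbb P\big(\|h\|_{L^2(Q\setminus E)}\le e^\Delta/2\big)\ge(\eta/v)^J.\tag{3.2}$$

As long as we have not stopped, the set $E_k\setminus(Z\cup\{|h|>b\})$ has measure at least $\eta$. Hence, with probability at least $(\eta/v)^J$, each point $x_{k+1}$ drawn before stopping falls in this set. Assume that this happens.

Suppose that the procedure does not stop. By (2.4), each of the $J$ points multiplies the determinant on $V$ by more than $e^\Delta$. Lemma 2.2 and the bound $\int w\le6\Delta n$ give

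$$\det T^{(J)}\ge e^{J\Delta-12v\Delta n}\ge e^{2vn\Delta}.$$

But the points avoid $Z$, so the trace of $T^{(J)}$ is at most $\nu(1+J/\eta)$. Therefore $\det T^{(J)}\le(1+J/\eta)^{2vn}$. This is a contradiction, because $n\le N^{3d}$ and $e^\Delta\ge N^{7d}$.

Thus the procedure stops at some $k<J$, and $T^{(k)}(h)\le30n+Jb^2$. By the definition of $E_k$,

$$\|h\|^2_{L^2(Q\setminus E)}\le ve^\Delta(30n+Jb^2)\le e^{2\Delta}/4.$$

The last inequality holds because $Jb^2=O(N^{6d})$. This proves (3.2).

It remains to treat all $h$ together. The set $\mathcal H$ lies in the ball of $V$ of radius $(30n)^{1/2}e^{\max w}$, and $\max w\le6\Delta n$. A maximal $1$-separated subset $\mathcal H_0\subset\mathcal H$ therefore satisfies

$$\log\#\mathcal H_0\le C\Delta n^2<N^{7d}.$$

Take $\lceil N^{7d}(v/\eta)^J\rceil$ independent copies of $E$. For a given $h\in\mathcal H_0$, the probability that the event in (3.2) fails for all copies is at most $\exp(-N^{7d})$. Some realization therefore serves every $h\in\mathcal H_0$, and we call it $\mathcal E(w)$. Since $n\ge\log N$, it has at most $e^{C_1n}$ members.

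Finally, approximate $H_1$ within distance $1$ by an element of $\mathcal H_0$. For a suitable $E\in\mathcal E(w)$ we get

$$\|H\|_{L^2(Q\setminus E)}\le e^\Delta/2+1+(60n)^{1/2}\le e^\Delta.\qquad∎$$

## 4. A proof of Proposition 2.1

The order in which the parameters are chosen matters. First take $\eta\in(0,1)$ so small that

$$\frac{D_1-\beta-3\eta}{8}>\eta\big(3+2\log(1/\eta)+4D_2\big).\tag{4.1}$$

This fixes $C_1$. Next take $p\in(0,1)$ so small that

$$e^{C_1}2^{D_2}p^\eta\le e^{-(8d+D_2+2)}.\tag{4.2}$$

Put $\theta=\eta\,\kappa(d,p(2\rho)^d)$, where $\kappa$ comes from Lemma 2.3. Then $\theta\le\eta$. None of these numbers depends on $B$. We now take $B\ge\max(7d,4d/\theta)$, large enough for Lemma 2.4 and for (4.8) below. The threshold $N_0$ is chosen last.

### The exceptional events

Let $w$ be a profile of volume $n$, and let $u=(w-\Delta)_+$. Enumerate $\Gamma\cap\{w>0\}$ as $a_1,\dots,a_s$, so that $1\le s\le D_2n$. Put $\lambda_j=a_j+\omega_{a_j}$ and $u_j=u(a_j)$. On $PW_Q$ define the Hermitian form

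$$W(\varphi)=T_u(\varphi)+\sum_{j=1}^se^{-2u_j}\int_{a_j+P_3}|\varphi|^2,$$

where the integrals are taken with respect to volume in $\mathbb C^d$. This form is equivalent to $\|\varphi\|_2^2$. By the mean value inequality,

$$W(\varphi)\le1\quad\Longrightarrow\quad|\varphi|\le e^{u_j}\ \text{ on }a_j+P_2.\tag{4.3}$$

For $E\in\mathcal E(w)$ put

$$\sigma_j(\xi)=\sup\Big\{|\varphi(\xi)|:\ \varphi\in PW_E,\ \ W(\varphi)+\sum_{i<j}|\varphi(\lambda_i)|^2\le1\Big\}.$$

This measures the uncertainty left at $\xi$ after the first $j-1$ samples. It depends continuously on $\xi,\lambda_1,\dots,\lambda_{j-1}$.

**Definition 4.1.** *The index $j$ is unlucky for $(w,E)$ if*

$$\max_{a_j+[-1,1]^d}\sigma_j>e^{u_j-\theta\Delta}\qquad\text{and}\qquad\sigma_j(\lambda_j)<e^{u_j-\eta\Delta}.\tag{4.4}$$

*We denote by $\mathcal B_w$ the event that, for some $E\in\mathcal E(w)$, at least $\eta n$ indices are unlucky.*

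The event $\mathcal B_w$ is open, and it depends only on the coordinates in $\Gamma(\mathcal B_w)=\{a_1,\dots,a_s\}$. Let $\mathfrak B_N$ be the family of these events, indexed by the profiles.

**Lemma 4.1.** *Conditionally on $\lambda_1,\dots,\lambda_{j-1}$, the index $j$ is unlucky with probability at most $p$.*

*Proof.* The conditioning determines $\sigma_j$, and we may assume that the first inequality in (4.4) holds. Choose $\varphi$, admissible in the definition of $\sigma_j$, such that $\psi(z)=e^{-u_j}\varphi(a_j+z)$ exceeds $e^{-\theta\Delta}$ in modulus somewhere on $[-1,1]^d$. By (4.3), $|\psi|\le1$ on $P_2$.

Lemma 2.3 and the choice of $\theta$ show that the set $\{x\in[-1,1]^d:|\psi(x)|\le e^{-\eta\Delta}\}$ has measure less than $p(2\rho)^d$. Since $|\varphi|\le\sigma_j$, the second inequality in (4.4) forces $\omega_{a_j}$ to lie in this set. ∎

By successive conditioning, $k$ prescribed indices are all unlucky with probability at most $p^k$. Hence (4.2) gives

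$$\mathbb P(\mathcal B_w)\le e^{C_1n}\,2^s\,p^{\eta n}\le e^{-(8d+D_2+2)n}.$$

Together with (2.5), this bounds the sum in Proposition 2.1(a) by

$$\sum_{k\ge1}e^{-(d+2)kL^d}\le\sum_{k\ge1}N^{-(d+2)k}\le N^{-d-1}.$$

Assertion (a) is proved.

### The deterministic part

The next lemma bounds the total information that the samples can carry.

**Lemma 4.2.** *For every position of the points $\lambda_j$,*

$$\frac12\sum_{j=1}^s\log\big(1+\sigma_j(\lambda_j)^2\big)\le|E|\int u+Cn.\tag{4.5}$$

*Proof.* Let $U\subset PW_E$ be the span of the vectors which represent the evaluations at $\lambda_1,\dots,\lambda_s$ for the form $W$. The $W$-orthogonal projection onto $U$ preserves these values and does not increase $W$. Each $\sigma_j(\lambda_j)$ may therefore be computed in $U$.

Let $R:U\to\mathbb C^s$ be the evaluation map, and regard all forms as operators on $U$. By (2.4), and since $T_u\le W$ and $T_u\le\mathrm{Id}$,

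$$\prod_j\big(1+\sigma_j(\lambda_j)^2\big)=\det(\mathrm{Id}+RW^{-1}R^*)\le\det(\mathrm{Id}+RT_u^{-1}R^*)\le\frac{\det(\mathrm{Id}+R^*R)}{\det T_u}.$$

The diagonal entries of $RR^*$ are at most $|E|\le v$. By Hadamard's inequality, the last numerator is at most $(1+v)^s$. Lemma 2.2 bounds the denominator from below. ∎

We can now prove (b). Suppose that no $\mathcal B_w$ occurs. Let $f$ be $N$-localized and be the transform of a function vanishing outside a set of measure at most $\beta$. We shall obtain a contradiction from

$$\sup_\Lambda|f|\le\exp\big(-(d+1)\Delta\log N\big).\tag{4.6}$$

Take $g$, $w$, $u$ and $n$ from Lemma 2.4. By (4.6), $|g|\le1$ on $\Lambda$. In view of (2.9), Proposition 3.1 applies with $\hat H=e^\Delta g$. It provides $E\in\mathcal E(w)$ such that the orthogonal projection $g_1$ of $g$ onto $PW_E$ satisfies $\|g-g_1\|_2\le1$. By the Cauchy–Schwarz inequality, $|g-g_1|\le C$ on $G+P_3$.

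We also have $T_u(g)\le30n$, and $|g|\le e^{u_j}$ on $a_j+P_3$. It follows that $W(g_1)+\sum_j|g_1(\lambda_j)|^2\le Cn$. Hence, for the pair $(w,E)$,

$$\sigma_j\ge(Cn)^{-1/2}|g_1|,\qquad1\le j\le s.\tag{4.7}$$

Put

$$h_j=u_j-\max_{a_j+[-1,1]^d}\log_+|g|\ \ge0.$$

The cube $a_j+[-1,1]^d$ meets the tile of $a_j$ in a set of measure at least $1$, on which $u-\log_+|g|\ge h_j$. These cubes have bounded overlap, so (2.7) gives $\sum h_j\le CB^{-1/2}\Delta n$. For $B$ large enough,

$$\#\{j:h_j>\theta\Delta/2\}\le C\theta^{-1}B^{-1/2}n\le\eta n.\tag{4.8}$$

Let $Y$ consist of these indices and of the unlucky ones. Then $\#Y\le2\eta n$. We claim that

$$\tfrac12\log\big(1+\sigma_j(\lambda_j)^2\big)\ge u_j-\eta\Delta,\qquad j\notin Y.\tag{4.9}$$

This is obvious if $u_j\le\eta\Delta$. Otherwise, at some point of $a_j+[-1,1]^d$ we have $|g|\ge e^{u_j-\theta\Delta/2}\ge e^{\eta\Delta/2}$, and so $|g_1|\ge|g|/2$ there. Moreover $e^{\theta\Delta}\ge N^{4d}>4Cn$. By (4.7), the first inequality in (4.4) holds. Since $j$ is not unlucky, the second one fails, which proves (4.9).

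The indices in $Y$ carry little weight. Indeed, (2.8) with $\tau=\log(1/\eta)$ gives

$$\sum_{j\in Y}u_j\le2\eta n(1+\tau\Delta)+D_2\int(u-1-\tau\Delta)_+\le\eta\big(2+2\log(1/\eta)+3D_2\big)\Delta n.$$

On the other hand $\sum_ju_j\ge D_1\int u$, because $u$ is constant on tiles. Sum (4.9) over $j\notin Y$ and compare with (4.5), recalling that $|E|\le\beta+3\eta$. We find

$$(D_1-\beta-3\eta)\int u\le\eta\big(2+2\log(1/\eta)+4D_2\big)\Delta n+Cn.$$

For large $N$ we have $C\le\eta\Delta$, and this inequality contradicts (2.6) and (4.1). Thus (4.6) is impossible, and Proposition 2.1 holds with $C_*=(d+1)(B+1)$. ∎

## 5. Completion of the proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* We decrease $\rho$ so that $\rho\le1$ and all the perturbations under consideration are uniformly discrete.

The exceptional events must be avoided at all places and all scales. We use the Lovász local lemma [1, Lemma 5.1.1] in the following form. Consider finitely many events determined by independent variables, and write $\mathcal B'\sim\mathcal B$ when two of them share a variable. If there are numbers $x_{\mathcal B}\in[0,1)$ with

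$$\mathbb P(\mathcal B)\le x_{\mathcal B}\prod_{\mathcal B'\sim\mathcal B}(1-x_{\mathcal B'}),$$

then with positive probability none of the events occurs.

Apply Proposition 2.1 to the pairs $A_i=i$, $\beta_i=(1-2^{-i})D$, for $i\ge1$. Choose integers $N_i$ above the corresponding thresholds so that

$$\sum_i\sum_{N\ge N_i}N^{-d-1}\le1/2.$$

Collect all the events for all $i$ and all $N\ge N_i$, and set $x_{\mathcal B}=\mathbb P(\mathcal B)e^{\#\Gamma(\mathcal B)}$. For each $a$, the sum of the $x_{\mathcal B}$ with $a\in\Gamma(\mathcal B)$ is at most $1/2$. Hence

$$\prod_{\mathcal B'\sim\mathcal B}(1-x_{\mathcal B'})\ge2^{-\#\Gamma(\mathcal B)},$$

and the local lemma applies to every finite subfamily. The events are open and $[-\rho,\rho]^\Gamma$ is compact, so some $(\omega_a)$ avoids them all. This defines $\Lambda$.

Let $A$, $\beta$, $\delta$ and $K$ be as in (a), and fix $i$ with $A_i\ge A+1$ and $\beta_i\ge\beta$. From now on constants may depend on $i$, but not on $K$ or $\delta$. Let $F$ be supported by $K$ with $\|F\|_2=1$. Put $f=\hat F$, and take any $\epsilon>\|f\|_{\ell^2(\Lambda)}$.

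Fix a function $\chi$ which is the Fourier transform of a smooth function supported by the unit ball, with $\chi(0)=1$ and $|\chi(\xi)|\le C\exp(-|\xi|^{1/2})$. For $y\in\mathbb R^d$ put

$$f_y(\xi)=f(\xi)\chi(\delta(\xi-y)),\qquad M(y)=\sup_\xi|f(\xi)|\exp\big(-\tfrac12|\delta(\xi-y)|^{1/2}\big).$$

The Plancherel–Pólya inequality $\sum_{k\in\mathbb Z^d}\sup_{k+[0,1]^d}|f|^2\le C$ and Fubini's theorem give

$$\int\Big(M(y)^2+\epsilon^{-2}\sum_{\lambda\in\Lambda}|f_y(\lambda)|^2\Big)dy\le C\delta^{-d}=C\delta^{-d}\int|f(y)|^2dy.$$

Choose $y$ with $f(y)\ne0$ at which the integrand on the left is at most $C\delta^{-d}|f(y)|^2$. Since $\|f_y\|_\infty\ge|f(y)|$, the function $\tilde f=f_y/\|f_y\|_\infty$ satisfies

$$|\tilde f(\xi)|\le C\delta^{-d/2}\exp\big(-\tfrac12|\delta(\xi-y)|^{1/2}\big),\qquad\sup_\Lambda|\tilde f|\le C\delta^{-d/2}\epsilon.$$

Thus $\tilde f$ is $N$-localized for $N=\lceil C'\delta^{-d}\rceil$, where $C'\ge N_i$ is a large constant. It also belongs to $PW_{K_\delta}$. Proposition 2.1(b) gives

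$$C\delta^{-d/2}\epsilon\ge\exp(-C_*\log^2N),$$

and (1.3) follows. Assertion (b) is (a) applied to $K\cup K'$. ∎

*Proof of Theorem 1.2.* Use the periodic case of Proposition 2.1 with $\beta=1-\varepsilon/2$ and $\rho=1/4$. Summing its assertion (a) over the $N^d$ points of $\Gamma$, we see that no exceptional event occurs with probability at least $1-1/N$. Assume that this is so.

Let $c$ have at most $s_1=\lfloor\beta m\rfloor$ nonzero entries. The function $f(\xi)=\sum c_ke^{-2\pi ik\cdot\xi/N}$ belongs to $PW_E$ for a set $E$ with $|E|\le\beta$. Therefore

$$\|c\|_2\le\|f\|_\infty\le H\|\Phi c\|_2,\qquad H=\exp(C_*\log^2N).\tag{5.1}$$

This proves (a).

For (b) we use the null space argument for $\ell^q$ minimization [10]. Put $h=c'-c$, so that $\|\Phi h\|_2\le2\nu$. Let $h_1^*\ge h_2^*\ge\cdots$ be the moduli of its entries. Applying (5.1) to the $s_1$ largest entries gives

$$h_1^*\le H\big(2\nu+N^{2d}h^*_{s_1+1}\big).$$

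Suppose that $h_1^*>4H\nu$. Then $h^*_{s_1+1}\ge h_1^*/(2HN^{2d})$. If the constant $C$ of the theorem is large enough, then $q\le1$ and $(2HN^{2d})^{-q}\ge1-\varepsilon/2$.

Let $\Sigma$ be the support of $c$. At least $s_1+1-\#\Sigma\ge m/2$ of the $s_1+1$ largest entries of $h$ lie outside $\Sigma$. Hence

$$\sum_{k\notin\Sigma}|h_k|^q\ge\frac m2\Big(1-\frac\varepsilon2\Big)(h_1^*)^q>\#\Sigma\,(h_1^*)^q\ge\sum_{k\in\Sigma}|h_k|^q.$$

By subadditivity of $t\mapsto t^q$, this gives $\sum|c_k'|^q>\sum|c_k|^q$, contrary to the choice of $c'$. Thus $h_1^*\le4H\nu$, and (b) follows after enlarging $C$. ∎

## 6. Counterexamples

We first show that the perturbation in Theorem 1.1 cannot be omitted for quasicrystals. The construction is a quantitative variant of the atomic measures used in [16, Section 6].

**Proposition 6.1.** *Let $0<\alpha<1/2$ and $\beta>0$. There is $c>0$ such that, for all small $\delta$, some union $K\subset[0,1]^2$ of $O(\delta^{-2})$ closed discs satisfies $|K_\delta|\le\beta$ and $C(K,\Lambda_\alpha)\ge\exp(c\delta^{-2})$.*

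*Proof.* Let $n=\lfloor\beta/(12\pi\delta^2)\rfloor$, and write $\sin^{2n}(\pi t)=\sum_{|k|\le n}c_ke^{-2\pi ikt}$. Taking $t=1/2$ shows that $\sum|c_k|^2\ge1/(2n+1)$.

Choose $x_0$ such that the points $x_k=x_0+k(\sqrt2,\sqrt3)\bmod\mathbb Z^2$, $|k|\le n$, lie in the open unit square. Let $K$ be the union of disjoint closed discs centred at these points, contained in the square, with a common radius $r\le\delta$. Then $|K_\delta|\le4\pi(2n+1)\delta^2\le\beta$.

Take $\phi$ supported by the disc of radius $r$ about $0$, with $\|\phi\|_2=1$, and put $F=\sum c_k\phi(\cdot-x_k)$. Then $\|F\|_2^2\ge1/(2n+1)$, while

$$|\hat F(\lambda)|\le(\sin\pi\alpha)^{2n}|\hat\phi(\lambda)|,\qquad\lambda\in\Lambda_\alpha.$$

Parseval's identity gives $C(K,\Lambda_\alpha)\ge(2n+1)^{-1/2}(\sin\pi\alpha)^{-2n}$. ∎

Next we show that no choice of frequencies removes the dependence on $\delta$. This is a quantitative counterpart of the negative result of [19] on arbitrary measurable supports.

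**Proposition 6.2.** *Let $\Lambda\subset\mathbb R^d$ be uniformly discrete. There exist $A$ and $c>0$ such that, for every $\beta>0$ and all sufficiently small $\delta$, some compact set $K\subset[-A,A]^d$ satisfies $|K_\delta|\le\beta$ and $C(K,\Lambda)\ge(\log(1/\delta))^c$.*

*Proof.* Let $k$ be a large integer, let $\epsilon=2^{-k}$, and let $e$ be the first coordinate vector. The constants below do not depend on $k$. Colour $j\in\mathbb Z$ by the collection of cubes of the grid of mesh $\epsilon$ which meet $(\Lambda-je)\cap\{|\xi|\le1/\epsilon\}$. There are $r\le\exp(C\epsilon^{-2d})$ colours, so some colour class $S_0$ has upper density at least $1/r$. Fix $j_0\in S_0$.

Let $s_0$ be a separation constant for $\Lambda$. Pick $y$ with $|y|\le s_0$ at distance at least $s_0/2$ from $\Lambda-j_0e$. By the Ingham–Kahane inequality [13], there is an integer $A=A(d,s_0)$ such that $\ell^2$ data on any $(s_0/2)$-separated set can be interpolated in $PW_{[-A+1,A-1]^d}$, with a uniform bound.

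Interpolate $1$ at $y$ and $0$ on $\Lambda-j_0e$, and multiply by $\chi(\cdot-y)$, where $\chi$ is as in Section 5. We obtain $\varphi=\hat\phi$, with $\phi$ supported by $[-A,A]^d$, which vanishes on $\Lambda-j_0e$ and satisfies

$$\|\varphi\|_2\ge c,\qquad|\varphi(\xi)|+|\nabla\varphi(\xi)|\le C(1+|\xi|)^{-d-2}.$$

For $j\in S_0$, every point of $\Lambda-je$ of modulus at most $1/\epsilon$ lies within $\sqrt d\,\epsilon$ of a zero of $\varphi$. Hence

$$\|\varphi(\cdot-je)\|_{\ell^2(\Lambda)}\le C\epsilon,\qquad j\in S_0.\tag{6.1}$$

We now build a Hilbert cube in $S_0$. Suppose that $S\subset\mathbb Z$ has upper density at least $a$, and let $b\ge1$ be an integer. The Cauchy–Schwarz inequality, applied to $\lceil2/a\rceil$ translates of $S$, gives an integer $1\le l\le2/a$ such that $S\cap(S-lb)$ has upper density at least $a^2/2$.

Starting from a large constant integer $b_0$, we obtain integers $b_1,\dots,b_k$, each $b_i$ a positive multiple of $100b_{i-1}$, such that the sets $S_i=S_{i-1}\cap(S_{i-1}-b_i)$ have upper density at least $2(2r)^{-2^i}$. Moreover $\log b_k\le C2^{(2d+1)k}$. Choose $j_1\in S_k$. Then all $2^k$ integers $j=j_1+\sum\iota_ib_i$, with $\iota_i\in\{0,1\}$, belong to $S_0$.

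Define $F$ by $\hat F=2^{-k/2}\sum_j\varphi(\cdot-je)$, the sum being over these integers. If $b_0$ is large, the decay of $\varphi$ gives $\|F\|_2\ge c/2$. By (6.1), $\|\hat F\|_{\ell^2(\Lambda)}\le C2^{-k/2}$. Furthermore

$$|F(x)|=|\phi(x)|\,\Pi(x_1),\qquad\Pi(t)=\prod_{i=1}^k\sqrt2\,|\cos\pi b_it|.$$

Majorize $\sqrt2|\cos\pi t|$ by its supremum on each interval $[l/100,(l+1)/100)$. The resulting step function has mean at most $2\sqrt2/\pi+\sqrt2\pi/100<0.95$. Its dilates by $b_1,\dots,b_k$ are independent on $[0,1)$. Thus $\int_0^1\Pi\le0.95^k$.

Put $\mu=2(2A+2)^d\beta^{-1}\,0.95^k$ and

$$K=\{x\in[-A,A]^d:\Pi(x_1)\ge\mu\}.$$

The Lipschitz constant of $\Pi$ is at most $2^{k+3}b_k$. If $\delta\le\mu2^{-k-4}/b_k$, then $\Pi(x_1)\ge\mu/2$ on $K_\delta$, and so $|K_\delta|\le\beta$.

Finally, $\|F-F\mathbf 1_K\|_2\le C\mu$. Applying the Plancherel–Pólya inequality to this difference and testing (1.1) on $F\mathbf 1_K$, we get $C(K,\Lambda)\ge c_\beta\,0.95^{-k}$. This holds whenever $\log(1/\delta)\ge C_\beta2^{(2d+1)k}$. Taking the largest such $k$ proves the proposition. ∎

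For the best choice of $\Lambda$, and for supports in a sufficiently large cube, the worst sampling constant therefore lies between $(\log(1/\delta))^c$ and $\exp(C\log^2(1/\delta))$. We do not know whether a power of $1/\delta$ can be attained. Two other questions remain open: whether (1.3) can hold on the unit cube for a set of integer frequencies, and whether (1.5) can be replaced by a polynomial-time algorithm with the same stability.
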